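\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Supp}{\operatorname{supp}}
\newcommand{\pto}[2]{\langle #1,#2\rangle}
\newtheorem{remark}[theorem]{Remark}

\title{Polyhedral losses in fixed design regression: the highest breakdown point and the number of kinks it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with a given $n\times p$ design of full rank and outliers in the responses only. Our estimators minimize a nonnegative, convex, positively homogeneous and piecewise linear loss of the residuals, which may depend on the design but not on the responses. We measure such a loss by its number of kinks, the hyperplanes needed to cover its points of nondifferentiability. For every design we construct one, the $\ell_1$ norm of at most $e^{O(n)}$ linear combinations of the residuals, whose breakdown point is the highest possible for a regression equivariant estimator. We then prove two lower bounds. For Gaussian designs with $n/p$ bounded, with high probability, every such loss that withstands a fraction of outliers exceeding $0.239\ldots$ by a fixed amount has $e^{\Omega(p)}$ kinks. The $\ell_1$ norm, with $n$ kinks, is known to approach this fraction when $n/p$ is large. On the least favourable designs in general position with $n\geq 2p$, the best fraction attainable with $K\geq n^{16}$ kinks has order $\min\{1,(\ln K)/p\}$ for large $n$. These bounds concern kinks rather than running time, and need no complexity assumption.
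\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{POLYHEDRAL LOSSES IN FIXED DESIGN REGRESSION}{POLYHEDRAL LOSSES IN FIXED DESIGN REGRESSION}

\section{Introduction}
This paper is about the estimation of a vector $f\in\RR^p$ from $n>p$ observations
\begin{equation}\label{E:model}
y=Xf+z+e,
\end{equation}
where $X$ is a known $n\times p$ matrix of full rank, $z$ is a noise term, and $e$ is a vector of outliers with few nonzero components of arbitrary size and position. The design $X$ is not contaminated. The \emph{regression breakdown point} (RBP) of an estimator is the largest $k$ such that, for every $y$, the estimates obtained after changing at most $k$ components of $y$ form a bounded set.

If any $p$ rows of $X$ are linearly independent, we say that $X$ is in \emph{general position}. The highest RBP of a regression equivariant estimator is then $\lfloor (n-p)/2\rfloor$. The classical estimators that attain it, such as least trimmed squares, minimize nonconvex functions \cite{Muller,RL}. For M-estimators, which minimize a sum $\sum_i\rho(r_i)$ over the residuals, Mizera and M\"uller \cite{MM} show under regularity conditions that the RBP is governed by the growth of $\rho$. The highest value corresponds to slowly varying functions, while a convex $\rho$ grows at least linearly.

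Linear growth leads to the $\ell_1$ estimator, whose RBP has an explicit expression in terms of $X$ \cite{EM,GP,HJKP}. Flores and Brice\~no-Arias \cite{FB} connect this expression with sparse recovery, derive error bounds, and show that the RBP survives inf-convolution with the squared $\ell_2$ norm. They present $\ell_1$ minimization as the border between convex methods and highly robust ones. For Gaussian designs with $n/p$ large, this border lies at the fraction
\begin{equation}\label{E:eta}
\eta_*=\PP\big(|\xi|>\sqrt{2\ln 2}\,\big)=0.239\ldots,\qquad \xi\sim N(0,1),
\end{equation}
as shown by Dwork, McSherry and Talwar \cite{DMT}. This is less than half of what nonconvex estimators achieve.

A convex loss, however, need not be a sum over the observations, and with a fixed design it can be tailored to $X$. Weighted $\ell_1$ regression \cite{GSS} is a first step in that direction. We ask how far such tailoring can go, and how complicated the loss must become.

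We call \emph{polyhedral loss} a function
\[
\phi(r)=\max_{u\in P}u^\top r,
\]
where $P\neq\{0\}$ is a polytope in $\RR^n$ containing the origin. The polytope may depend on $X$ in any way, but not on $y$. For $\sigma>0$, the associated estimator is the first component $\hat g$ of a solution $(\hat g,\hat b)$ to
\begin{equation}\label{P:main}
\min_{(g,b)\in\RR^p\times\RR^n}\ \sigma\phi(y-Xg-b)+\tfrac12\|b\|_2^2.
\end{equation}
For $\sigma=0$ we minimize $\phi(y-Xg)$ and set $\hat b=0$. If there are several solutions, all of them count in the definition of the RBP. With $\phi=\|\cdot\|_1$, problem \eqref{P:main} defines the $\ell_1\square\ell_2$ estimator of \cite{FB}, which is Huber's estimator \cite{Huber}.

The \emph{number of kinks} $K(\phi)$ is the least number of hyperplanes outside whose union $\phi$ is differentiable. Weighted $\ell_1$ norms have $n$ kinks, and losses based on ranks or on sorted residuals have at most $n^2$.

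We first show that convexity alone costs nothing in breakdown. For every design there is a matrix $R$, with at most exponentially many rows, such that the ordinary $\ell_1$ regression of $Ry$ on $RX$ has the highest RBP possible under regression equivariance (Theorem~\ref{Th:l1}). Another polyhedral loss, used with $\sigma=0$, has an $\ell_1$ error bound whose constant is within a factor $2$ of the best one for any estimator (Theorem~\ref{Th:error}).

We then prove that many kinks are unavoidable. For $n\geq2p\geq4$ and $K\geq n^{16}$, the RBP that polyhedral losses with $K$ kinks can guarantee on all designs in general position is
\[
\min\Big\{n,\ \frac np\ln K\Big\}
\]
up to absolute constant factors and rounding (Corollary~\ref{C:worst}). For Gaussian designs with $n/p$ bounded, with high probability, no polyhedral loss with $e^{o(p)}$ kinks exceeds the fraction $\eta_*$ by a fixed amount (Corollary~\ref{C:gauss}). Thus, for fixed $\varepsilon>0$ and a large fixed ratio $n/p$, the fraction $\eta_*-\varepsilon$ is attained with $n$ kinks, whereas every fraction between $\eta_*+\varepsilon$ and the highest possible one takes $e^{\Theta(p)}$ kinks. In this sense $\ell_1$ minimization is indeed a border case.

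Both lower bounds have the same mechanism. A small number of generic outliers exposes a face of $P$ all of whose edges are sparse vectors. The support function of such a face obeys Gaussian comparison inequalities that involve only small sets of rows of $X$. No union bound over losses is needed, which is why $P$ may depend on $X$.

Section~\ref{S:link} reviews the known results that we use or compare with. Section~\ref{S:char} expresses the RBP of \eqref{P:main} through the faces of $P$. Section~\ref{S:upper} contains the two constructions. The lower bounds are proved in Sections~\ref{S:worst} and~\ref{S:gauss}, and Section~\ref{S:concl} discusses their scope. Two elementary lemmas are deferred to the Appendix.

\subsection{Notation and preliminaries}
We write $N=\{1,\ldots,n\}$, $V=\ran X$ and $H=X(X^\top X)^{-1}X^\top$. The rows of $X$ are $x_1^\top,\ldots,x_n^\top$, and $X_I$ is the submatrix with rows in $I\subset N$. For $r\in\RR^n$, $\|r\|_0$ is the cardinality of $\Supp r$ and $\|r\|_{1,I}=\sum_{i\in I}|r_i|$. We say that $r$ is \emph{$k$-sparse} if $\|r\|_0\leq k$. Functions of one variable act on vectors componentwise. For matrices, $\pto AB=\tr(A^\top B)$. The letter $G$ denotes a standard Gaussian vector in $\RR^n$.

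For any polytope $P\subset\RR^n$ we set
\[
h_P(r)=\max_{u\in P}u^\top r,\qquad P(r)=\{u\in P\mid u^\top r=h_P(r)\}.
\]
An \emph{edge vector} of $P$ is the difference of the endpoints of an edge. We shall use the following standard facts on faces and normal fans \cite[Lectures 2 and 7]{Ziegler}.

\begin{lemma}\label{L:faces}
Let $P\subset\RR^n$ be a polytope and let $r,r'\in\RR^n$.
\begin{enumerate}
\item We have $\partial h_P(r)=P(r)$, and $h_P(r+tr')\geq h_P(r)+t\,h_{P(r)}(r')$ for $t\geq0$. For small $t>0$ equality holds, and $P(r+tr')=(P(r))(r')$.
\item The edge vectors of $P(r)$ are edge vectors of $P$ orthogonal to $r$.
\item The function $h_P$ is nondifferentiable exactly on the normal cones of the edges of $P$. The normal cone of an edge with vector $a$ is an $(n-1)$-dimensional cone in $a^\perp$. When it is crossed in the direction $a$, the gradient of $h_P$ jumps by $a$.
\end{enumerate}
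\end{lemma}

By the last item, $K(h_P)$ is the number of directions of the edges of $P$, parallel edges being counted once.

\section{Connections with sparse recovery and other convex estimators}\label{S:link}
Following \cite{FB}, let $\kappa(X)$ be the largest number of zero components of a nonzero vector of $V$, and define the leverage constants
\[
c_k=\min_{|M|\leq k}\ \min_{v\in V\setminus\{0\}}\frac{\|v\|_{1,N\setminus M}}{\|v\|_1}.
\]
Any $\kappa(X)+1$ rows of $X$ have rank $p$, and $\kappa(X)=p-1$ in general position. We set
\[
k^*(X)=\Big\lfloor\frac{n-\kappa(X)-1}{2}\Big\rfloor=\max\{k\mid c_{2k}>0\}.
\]
An estimator is \emph{regression equivariant} if adding $X\theta$ to the data adds $\theta$ to the estimate, as is the case for \eqref{P:main}. The next lemma records two classical limits; see \cite{Muller} for the first one.

\begin{lemma}\label{L:limits}
No regression equivariant estimator has RBP larger than $k^*(X)$. Moreover, if an arbitrary estimator satisfies $\|X(\hat g-f)\|_1\leq C\|z\|_1$ in \eqref{E:model} for all $f$, all $z$ and all $k$-sparse $e$, then $C\,c_{2k}\geq1$.
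\end{lemma}
\begin{proof}
Let $v=X\theta\neq0$ attain $c_{2k}$. Write $v=e-e'+z$, where $e$ and $e'$ are $k$-sparse and $\|z\|_1=c_{2k}\|v\|_1$. If $k>k^*(X)$, then $z=0$. The equivariant estimates for the data $te$ and $te'$ then differ by $t\theta$, so they are not both bounded in $t$.

For the second claim, take the data $y=e=X\theta-z+e'$. The first expression forces $\hat g=0$, and the second one gives $\|v\|_1\leq C\|z\|_1$.
\end{proof}

The RBP of the $\ell_1$ estimator is $m(X)=\max\{k\mid c_k>1/2\}$. For $k\leq m(X)$ and $k$-sparse $e$, the basic inequality of \cite[Section~3]{FB} gives
\begin{equation}\label{E:l1bound}
\|X(\hat g-f)\|_1\leq\frac{2}{2c_k-1}\,\|z\|_{1,N\setminus\Supp e}.
\end{equation}
When $z=0$ this is the exact recovery studied by Cand\`es and Tao \cite{CT}. Its range for Gaussian designs is known; see also \cite{KP,WXT}.

\begin{theorem}[Dwork, McSherry and Talwar \cite{DMT}]\label{Th:DMT}
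For every $\varepsilon>0$ there is $A$ such that, if $n\geq Ap$ and $X$ has independent $N(0,1)$ entries, then $m(X)\geq(\eta_*-\varepsilon)n$ with probability tending to one as $n\to\infty$.
\end{theorem}

They also show that $\eta_*$ cannot be improved for the $\ell_1$ norm. Our lower bounds apply to a much larger class, which includes the following losses.
\begin{enumerate}
\item If $R\neq0$ has $\nu$ rows, then $r\mapsto\|Rr\|_1$ has at most $\nu$ kinks. This covers weighted $\ell_1$ regression and the weighted Wilcoxon losses $\sum w_{ij}|r_i-r_j|$, with weights depending on $X$.
\item A polyhedral loss that is linear once the signs and the order of the $|r_i|$ are fixed has at most $n^2$ kinks. This covers quantile losses, Jaeckel's rank dispersions \cite{Jaeckel}, sorted $\ell_1$ norms, and the norms built from submodular functions \cite{Bach}. The latter have exponentially many parameters that can be fitted to $X$.
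\item A polyhedral loss that is a sum of $\nu$ maxima of $\nu$ linear forms has at most $\nu^3$ kinks.
\end{enumerate}
The difficulty of attaining a high breakdown point has also been studied under complexity assumptions; see \cite{Bernholt,HM}, and \cite{BGLR} for the related problem of finding sparse vectors in a subspace. Those results concern all algorithms. Ours are unconditional, and concern the estimators \eqref{P:main}.

\section{Characterization of the breakdown point of a polyhedral loss}\label{S:char}
The following quantity takes the place of $m(X)$.

\begin{definition}\label{D:m}
For a polytope $P\subset\RR^n$, let $m(P,X)$ be the largest $k\in\{0,\ldots,n\}$ such that
\begin{equation}\label{E:face}
h_{P(e)}(v)>0\quad\text{for every $k$-sparse $e$ and every $v\in V\setminus\{0\}$}.
\end{equation}
If there is no such $k$, set $m(P,X)=-1$.
\end{definition}

By Lemma~\ref{L:faces}, condition \eqref{E:face} says that $0$ is the unique minimizer of $g\mapsto h_P(e-Xg)$ for every $k$-sparse $e$. Note also that
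\begin{equation}\label{E:cert}
0\text{ minimizes }g\mapsto h_P(e-Xg)\quad\Longleftrightarrow\quad P(e)\cap\ker X^\top\neq\varnothing.
\end{equation}
If a polyhedral loss has $m(P,X)=-1$, its estimates are unbounded already for $y=0$, and we give it the RBP $-1$.

\begin{theorem}\label{Th:char}
Let $\phi=h_P$ be a polyhedral loss with $m(P,X)\geq0$, and let $\sigma\geq0$.
\begin{enumerate}
\item There is $C=C(P,X)$ such that $\|\hat g-f\|_2\leq C(\|z\|_2+\sigma)$ in \eqref{E:model} whenever $\|e\|_0\leq m(P,X)$.
\item The RBP of the estimator equals $m(P,X)$.
\item If $\sigma>0$ and $(I-H)y\in\sigma P$, then $\hat g$ is the least squares estimate.
\end{enumerate}
\end{theorem}
\begin{proof}
Solutions exist by coercivity. For $\sigma>0$ they are characterized by
\begin{equation}\label{E:opt}
\hat b\in\sigma P(y-X\hat g-\hat b),\qquad X^\top\hat b=0.
\end{equation}
Let $\Lambda=\max_{u\in P}\|u\|_2$, which is a Lipschitz constant of $\phi$. For every $\sigma\geq0$ we have $\|\hat b\|_2\leq\sigma\Lambda$, and $\hat g$ minimizes $g\mapsto\phi(y-\hat b-Xg)$.

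1: Since $P$ has finitely many faces, \eqref{E:face} and Lemma~\ref{L:faces} give $c>0$ such that $\phi(e-Xg)\geq\phi(e)+c\|g\|_2$ for all $g$ and all $m(P,X)$-sparse $e$. Comparing the values at $\hat g$ and at $f$, we get $c\|\hat g-f\|_2\leq2\Lambda\|z-\hat b\|_2$.

2: The first item, with $f=0$ and $z$ equal to the uncontaminated data, shows that the RBP is at least $m(P,X)$. Conversely, there are an $(m(P,X)+1)$-sparse $e$ and $\theta\neq0$ with $\phi(e-X\theta)\leq\phi(e)$.

Suppose first that $\theta$ can be chosen to make this inequality strict. For the data $te$, $t>0$, we have $\phi(te-X\hat g)\leq t\phi(e-X\theta)+2\sigma\Lambda^2$. Hence
\[
\Lambda\|X\hat g\|_2\geq t\big(\phi(e)-\phi(e-X\theta)\big)-2\sigma\Lambda^2,
\]
which is unbounded in $t$.

Otherwise both $0$ and $\theta$ minimize $g\mapsto\phi(e-Xg)$. By \eqref{E:cert} there is $u\in P(e)\cap\ker X^\top$, and then $u\in P(e-X\theta)$ as well. For the data $\sigma u+te$, the pair $(t\theta,\sigma u)$ is a solution. This is clear if $\sigma=0$ and follows from \eqref{E:opt} if $\sigma>0$. The estimates are again unbounded.

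3: The least squares estimate and its residual $(I-H)y$ satisfy \eqref{E:opt}, because $P(0)=P$. The component $\hat b$ is unique by strict convexity. Given $\hat b$, the component $\hat g$ is unique because $\phi>0$ on $V\setminus\{0\}$.
\end{proof}

In particular the RBP does not depend on $\sigma$, so we may speak of the RBP of a loss. If $\phi$ is a norm, then $P$ is a neighbourhood of the origin, and for $\sigma>0$ the estimator coincides with least squares whenever the least squares residual is small enough relative to $\sigma$.

\section{Convex estimators with the highest breakdown point}\label{S:upper}
Our first construction is a convex counterpart of the resampling algorithms of robust regression \cite{RL}. These fit many subsets of the data and discard the subsets that are fitted badly. The identity
\begin{equation}\label{E:max}
|a+b|+|a-b|=2\max\{|a|,|b|\}
\end{equation}
lets an $\ell_1$ norm do the discarding. We take for $a$ the deviation of $g$ from the fit to a subset, and for $b$ a large multiple of a residual of that fit. If the subset is fitted badly, the term does not depend on $g$ near the true parameter.

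\begin{theorem}\label{Th:l1}
Let $X$ have full rank, set $d=\kappa(X)+1$, and let $0\leq k\leq k^*(X)$. There is a $\nu\times n$ matrix $R$ of rank $n$, depending only on $X$ and $k$, such that the loss $r\mapsto\|Rr\|_1$ has RBP at least $k$ and
\[
\nu\leq700\,n^3\,4^n.
\]
If $2k+d\leq(1-\varepsilon)n$ with $\varepsilon>0$, then $R$ can be chosen with
\[
\nu\leq700\,n^3\exp\big(C(\varepsilon)\,kd/n\big),
\]
where $C(\varepsilon)$ depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
Lemma~\ref{L:subsets} provides $\alpha\in\left]0,1\right]$ and a list $\mathcal J$ of $L=\lceil64n/\alpha\rceil$ subsets of $N$, each with at least $d$ elements. For $J\in\mathcal J$, let $B_Jr\in\RR^p$ be the least squares fit to the components of $r$ in $J$. Let $C_Jr\in\RR^n$ equal $r-XB_Jr$ on $J$ and zero elsewhere. These maps are linear, with $B_JX=I$ and $C_JX=0$.

We need two constants. Choose $\Lambda$ such that $\|g\|_2\leq\Lambda\|X_Ig\|_2$ for all $g$ and all $I$ with $|I|\geq d$. Next, let $T=\lceil4n/\alpha\rceil$ and $\pi_t=(1,t,\ldots,t^{n-1})^\top$ for $t=1,\ldots,T$. Any $n$ of these vectors are independent. Hence there is $\mu>0$ such that, for every $w\neq0$,
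\begin{equation}\label{E:vander}
|\pi_t^\top w|\geq\mu\|w\|_2\quad\text{for all but at most $n-1$ values of $t$}.
\end{equation}
Set $\lambda=2\Lambda/\mu$ and
\[
\phi_0(r)=\sum_{j=1}^p\sum_{J\in\mathcal J}\sum_{t=1}^T\max\big\{|(B_Jr)_j|,\ \lambda|\pi_t^\top C_Jr|\big\}.
\]
By \eqref{E:max}, $\phi_0$ is a sum of absolute values of $2pLT$ linear forms.

Let $e$ be supported in a set $M$ with $|M|=k$. At $r=e-Xg$, the term with indices $(j,J,t)$ equals
\[
\max\big\{|(B_Je)_j-g_j|,\ \lambda|\pi_t^\top C_Je|\big\}.
\]
We compare it with its value at $g=0$. It never decreases by more than $|g_j|$. If $J\cap M=\varnothing$, it increases by exactly $|g_j|$.

Suppose now that $|J\setminus M|\geq d$. On $J\setminus M$ the vector $C_Je$ coincides with $-XB_Je$, so
\[
\|B_Je\|_2\leq\Lambda\|C_Je\|_2.
\]
If $C_Je=0$, then $B_Je=0$ and the term increases by $|g_j|$. If $C_Je\neq0$, then \eqref{E:vander} gives $\lambda|\pi_t^\top C_Je|>\|B_Je\|_2$ for all but $n-1$ values of $t$. For these values the term is constant near $g=0$.

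Let $L_+$ be the number of $J\in\mathcal J$ disjoint from $M$, and $L_-$ the number of those with $|J\setminus M|<d$. By Lemma~\ref{L:subsets}, $T(L_+-L_-)\geq T\alpha L/4\geq nL$. Therefore
\[
\phi_0(e-Xg)-\phi_0(e)\geq\big(TL_+-TL_--(n-1)L\big)\|g\|_1\geq\|g\|_1
\]
for small $g$, and by convexity for all $g$.

Finally, choose $\gamma>0$ with $\gamma\|Xg\|_1\leq\|g\|_1/2$ for all $g$. Then $\phi=\phi_0+\gamma\|\cdot\|_1$ satisfies $\phi(e-Xg)\geq\phi(e)+\|g\|_1/2$, so its RBP is at least $k$ by Theorem~\ref{Th:char}. It has the form $\|R\,\cdot\|_1$ with $R$ of rank $n$ and
\[
\nu=2pLT+n\leq700\,n^3\alpha^{-2}.
\]
The bounds on $\alpha$ in Lemma~\ref{L:subsets} finish the proof.
\end{proof}

\begin{remark}
A minimizer of $\phi_0(y-Xg)$ is explicit. Its $j$th component is a median of the numbers $(B_Jy)_j\pm\lambda\pi_t^\top C_Jy$. Thus, for every design, the RBP $k^*(X)$ is attained by the componentwise median of a fixed finite list of linear unbiased estimators.
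\end{remark}

Theorem~\ref{Th:l1} does not control the constant in the error bound. Our second construction does, but it comes with no estimate of the number of kinks. It replaces the condition $c_k>1/2$ behind \eqref{E:l1bound} by the necessary condition $c_{2k}>0$. We make a function convex by adding a term that does not depend on $g$, an idea known from inverse parametric programming \cite{BDN,HGL}.

\begin{theorem}\label{Th:error}
Let $X$ have full rank and let $0\leq k\leq k^*(X)$. There is a polyhedral norm $\phi$, depending only on $X$ and $k$, such that in \eqref{E:model}, for every $\sigma\geq0$ and every $k$-sparse $e$,
\[
\|X(\hat g-f)\|_1\leq\frac{2}{c_{2k}}\,\|z-\hat b\|_{1,N\setminus\Supp e}.
\]
\end{theorem}
\begin{proof}
Let $c=c_{2k}>0$, and define
\[
S(r)=\min_{|M|\leq k}\|r\|_{1,N\setminus M},\qquad D(r)=\sup_{v\in V}\big(c\|v\|_1-S(r-v)\big).
\]
For $|M|\leq k$ and $\zeta\in\{-1,1\}^n$, let
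\[
q_{M,\zeta}(r)=\inf_{v\in V}\big(\|r-v\|_{1,N\setminus M}+c\,\zeta^\top H(r-v)\big).
\]
This infimum is finite, because $Hv=v$ and $\|v\|_{1,N\setminus M}\geq c\|v\|_1$ on $V$. The function $q_{M,\zeta}$ is convex, positively homogeneous, piecewise linear, and invariant under translations by $V$. Moreover,
\[
D(r)=\max_{M,\zeta}\big(c\,\zeta^\top Hr-q_{M,\zeta}(r)\big).
\]
Let $q$ be the sum of all the $q_{M,\zeta}$. Each $q-q_{M,\zeta}$ is convex, so $D+q$ is convex, positively homogeneous and piecewise linear. It is also even, hence nonnegative. For $r\in V$ we have $q(r)=0$ and $D(r)\geq c\|r\|_1$. It follows that
\[
\phi(r)=D(r)+q(r)+\|(I-H)r\|_1
\]
is a polyhedral norm. Its last two terms are invariant under translations by $V$, so $\hat g$ minimizes $g\mapsto D(y-\hat b-Xg)$.

Set $r=z-\hat b+e$ and $\beta=\|z-\hat b\|_{1,N\setminus\Supp e}$. For $v\in V$ and $|M|\leq k$,
\[
\|r-v\|_{1,N\setminus M}\geq\|v\|_{1,N\setminus(M\cup\Supp e)}-\beta\geq c\|v\|_1-\beta.
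\]
Hence $D(r)\leq\beta$. With $v=X(f-\hat g)$ we conclude that
\[
c\|v\|_1-\beta\leq c\|v\|_1-S(r)\leq D(r+v)\leq D(r)\leq\beta.
\]
\end{proof}

For $\sigma=0$, Lemma~\ref{L:limits} shows that no estimator, convex or not, can divide the constant $2/c_{2k}$ by more than $2$.

\section{Losses with few kinks on the least favourable designs}\label{S:worst}
We start with two tools that serve in both lower bounds. The first one spends a few outliers to remove all the edges with large support.

\begin{lemma}\label{L:local}
Let $h_P$ be a polyhedral loss with $K$ kinks, let $s>0$, and set $l=\lfloor(n/s)\ln K\rfloor+1$. If $m(P,X)\geq l$, there is a polytope $Q\neq\{0\}$ containing the origin, all of whose edge vectors are $s$-sparse, such that
\[
m(Q,X)\geq m(P,X)-l.
\]
\end{lemma}
\begin{proof}
Call an edge vector of $P$ \emph{dense} if it has more than $s$ nonzero components. Draw $l$ indices of $N$ independently and uniformly. They all miss the support of a given dense vector with probability at most $e^{-sl/n}<1/K$. Since there are only $K$ directions, some set $M_0$ with $|M_0|\leq l$ meets the support of every dense edge vector. A generic $e_0$ supported in $M_0$ is then orthogonal to none of them. By Lemma~\ref{L:faces}, the edge vectors of $Q=P(e_0)$ are $s$-sparse.

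Let $e$ be $(m(P,X)-l)$-sparse. For small $t>0$ we have $Q(e)=P(e_0+te)$, and $e_0+te$ is $m(P,X)$-sparse. Hence $m(Q,X)\geq m(P,X)-l\geq0$. In particular $h_Q$ is positive on $V\setminus\{0\}$, so $Q$ is not a point. By \eqref{E:cert}, $Q$ contains some $u_0\in\ker X^\top$. Replacing $Q$ by $Q-u_0$ changes neither the edge vectors nor condition \eqref{E:face}.
\end{proof}

The second tool is a form of the Sudakov--Fernique inequality in which the variances are compared only along edges. Its proof is the usual interpolation argument, as in \cite{Chatterjee}. Recall that if $F$ is smooth with bounded first and second derivatives, and $Z_t\sim N(0,\Sigma_t)$ with $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$, then
\begin{equation}\label{E:interp}
\begin{aligned}
\frac{d}{dt}\,\EE F(Z_t)&=\tfrac12\,\EE\pto{\Sigma_1-\Sigma_0}{\nabla^2F(Z_t)},\\
\EE\,Z_t^\top\nabla F(Z_t)&=\EE\pto{\Sigma_t}{\nabla^2F(Z_t)}.
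\end{aligned}
\end{equation}
The covariance matrices may be singular.

We apply these identities to the smoothed function $h_{Q,\rho}(r)=\EE\,h_Q(r+\rho G)$, which tends to $h_Q$ uniformly as $\rho\downarrow0$. By Lemma~\ref{L:faces}, the distributional Hessian of $h_Q$ is a sum over the edges. The edge with vector $a$ contributes $aa^\top/\|a\|_2$ times the surface measure on its normal cone. After convolution with the Gaussian density we obtain
\begin{equation}\label{E:hess}
\nabla h_{Q,\rho}(r)\in Q,\qquad\nabla^2h_{Q,\rho}(r)=\sum_aw_a(r)\,aa^\top,
\end{equation}
where $a$ runs over the edge vectors and the functions $w_a$ are bounded and nonnegative.

\begin{lemma}\label{L:SF}
Let $Q$ be a polytope, $Z_0\sim N(0,\Sigma_0)$ and $Z_1\sim N(0,\Sigma_1)$. If $a^\top\Sigma_0a\leq a^\top\Sigma_1a$ for every edge vector $a$ of $Q$, then $\EE\,h_Q(Z_0)\leq\EE\,h_Q(Z_1)$.
\end{lemma}
\begin{proof}
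By \eqref{E:interp} and \eqref{E:hess}, the function $t\mapsto\EE\,h_{Q,\rho}(Z_t)$ is nondecreasing. Let $\rho\downarrow0$.
\end{proof}

The designs in the next theorem are small perturbations of a sparse matrix.

\begin{theorem}\label{Th:worst}
For all $n>p\geq2$ there is a nonempty open set of $n\times p$ designs in general position on which every polyhedral loss $\phi$ has RBP at most
\[
\frac np\,\big(2\ln K(\phi)+34\ln n\big).
\]
\end{theorem}
\begin{proof}
We first build a matrix $X_0$ with sparse columns in which any set of at most $p/2$ rows is independent. Let $\Delta=\lceil\log_2(4n^2)\rceil$, and let each row select $\Delta$ columns independently and uniformly. The probability that, for some $j\leq p/2$, all the selections of some $j$ rows fall in a set of $j$ columns is at most
\[
\sum_{j\geq1}n^jp^j2^{-\Delta j}\leq\sum_{j\geq1}4^{-j}=\frac13.
\]
Each column is selected $\Delta n/p\geq\Delta$ times on average. By Chernoff's bound, the probability that some column is selected more than $6\Delta n/p$ times is at most $p\,2^{-6\Delta}\leq1/3$.

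Fix a selection for which neither event occurs. Let $X_0$ have generic entries in the selected positions and zeros elsewhere. By Hall's theorem, any set of at most $p/2$ rows can be matched to distinct columns, and is therefore independent. Hence there is $\gamma>0$ such that
\begin{equation}\label{E:gamma}
\|X_0^\top a\|_2\geq\gamma\|a\|_2\quad\text{for every $(p/2)$-sparse $a$}.
\end{equation}
The columns $v_1,\ldots,v_p$ of $X_0$ are $k_0$-sparse for an integer $k_0\leq6\Delta n/p\leq34(n/p)\ln n$.

Let $X$ be any matrix in general position whose columns $v_j'$ satisfy $\|v_j-v'_j\|_2<\gamma/p$. These matrices form a nonempty open set. Let $\phi=h_P$ and $l=\lfloor(2n/p)\ln K(\phi)\rfloor+1$, and suppose that $m(P,X)\geq l+k_0$. Lemma~\ref{L:local} with $s=p/2$ gives a polytope $Q$ with $m(Q,X)\geq k_0$ and $\diam Q>0$.

We use $v_j$ and $-v_j$ as vectors of outliers. By \eqref{E:cert} there are $u_j^\pm\in Q(\pm v_j)\cap\ker X^\top$. Both are orthogonal to $v'_j$, so
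\begin{equation}\label{E:thin}
h_Q(v_j)+h_Q(-v_j)=(u_j^+-u_j^-)^\top(v_j-v_j')<\frac\gamma p\diam Q.
\end{equation}
On the other hand, keeping only two points of $Q$ at maximal distance, we see that $\EE\,h_Q(G)\geq(\diam Q)/\sqrt{2\pi}$. Let $\theta$ be standard Gaussian in $\RR^p$. By \eqref{E:gamma}, Lemma~\ref{L:SF} and the sublinearity of $h_Q$,
\[
\frac{\gamma\diam Q}{\sqrt{2\pi}}\leq\EE\,h_Q(\gamma G)\leq\EE\,h_Q(X_0\theta)\leq\sum_{j=1}^p\EE\,h_Q(\theta_jv_j)=\sum_{j=1}^p\frac{h_Q(v_j)+h_Q(-v_j)}{\sqrt{2\pi}}.
\]
This contradicts \eqref{E:thin}. Hence $m(P,X)\leq l-1+k_0$, and Theorem~\ref{Th:char} gives the result.
\end{proof}

Together with Theorem~\ref{Th:l1}, this determines the order of the RBP that a given number of kinks can guarantee.

\begin{corollary}\label{C:worst}
Let $k(n,p,K)$ be the largest $k$ such that every $n\times p$ design in general position admits a polyhedral loss with at most $K$ kinks and RBP at least $k$. There is an absolute constant $c>0$ such that, for $n\geq2p\geq4$ and $K\geq n^{16}$,
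\[
\Big\lfloor c\min\Big\{n,\frac np\ln K\Big\}\Big\rfloor\leq k(n,p,K)\leq5\min\Big\{n,\frac np\ln K\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{Th:worst}, since $34\ln n\leq3\ln K$. For the lower bound, let $k$ be the left-hand side, with $c\leq1/8$. Then $2k+p\leq3n/4$, and Theorem~\ref{Th:l1} applies with $d=p$ and $\varepsilon=1/4$. We have $700n^3\leq n^8\leq\sqrt K$, and $\exp(C(1/4)kp/n)\leq\sqrt K$ if $c$ is small enough.
\end{proof}

\section{Losses with few kinks on Gaussian designs}\label{S:gauss}
We now turn to designs in which small sets of rows are nearly orthogonal. We say that a covariance matrix $\Sigma$ is an \emph{$(s,\delta)$-isometry} if its diagonal entries equal $1$ and
\[
|a^\top(\Sigma-I)a|\leq\delta\|a\|_2^2\quad\text{for every $s$-sparse $a$}.
\]
For the Gram matrix of the normalized rows of $X$, this is the restricted isometry property \cite{CT} of those rows. Here it acts as an obstruction to recovery.

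The next lemma shows that a polytope with sparse edges can hardly distinguish such a Gaussian vector from one with independent components, even after a nonlinear transformation.

\begin{lemma}\label{L:inv}
Let $Q$ be a polytope with $s$-sparse edge vectors, and set $W=\EE\,h_Q(G)$. Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is an $(s,\delta)$-isometry with $\delta\leq1/2$.
\begin{enumerate}
\item If $\omega\colon\RR\to\RR$ is odd and smooth, with $|\omega'|\leq L$, then $\EE\,h_Q(\omega(Z))\leq2LW$.
\item Let $\chi\colon\RR\to\RR$ be odd and smooth, with $\chi'$ constant outside a bounded interval. There is $L_\chi$, depending only on $\chi$, such that
\[
\big|\EE\,h_Q(\chi(Z))-\EE\,h_Q(\chi(G))\big|\leq2\delta L_\chi W.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1: We use the rotation argument of Maurey and Pisier \cite{Pisier}. Let $Z'$ be an independent copy of $Z$, and set
\[
Y_t=Z\sin t+Z'\cos t,\qquad Y_t'=Z\cos t-Z'\sin t.
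\]
The pair $(Y_t,Y_t')$ has the law of $(Z,Z')$, and
\[
\omega(Z)-\omega(Z')=\int_0^{\pi/2}\Diag(\omega'(Y_t))\,Y_t'\,dt.
\]
Since $\EE\,\omega(Z')=0$, Jensen's inequality and sublinearity give
\[
\EE\,h_Q(\omega(Z))\leq\EE\,h_Q(\omega(Z)-\omega(Z'))\leq\frac\pi2\,\EE\,h_Q(DZ'),\qquad D=\Diag(\omega'(Z)).
\]
Given $Z$, the vector $DZ'$ is Gaussian with covariance $D\Sigma D$. If $a$ is an edge vector, then $Da$ is $s$-sparse, so $a^\top D\Sigma Da\leq\frac32L^2\|a\|_2^2$. Lemma~\ref{L:SF} yields $\EE\,h_Q(DZ')\leq\sqrt{3/2}\,LW$, and $\frac\pi2\sqrt{3/2}<2$.

2: The function $\omega(x)=x\chi'(x)-\chi''(x)$ is odd and has a bounded derivative. Let $L_\chi=\sup|\omega'|$. Set $F(r)=h_{Q,\rho}(\chi(r))$ and $u(r)=\nabla h_{Q,\rho}(\chi(r))\in Q$. With $D=\Diag(\chi'(r))$, \eqref{E:hess} gives $\nabla F(r)=Du(r)$ and
\[
\nabla^2F(r)=A(r)+\Diag\big(\chi''(r_i)u_i(r)\big),\qquad A(r)=\sum_aw_a(\chi(r))\,(Da)(Da)^\top.
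\]
Let $\Sigma_t=(1-t)I+t\Sigma$, which is again an $(s,\delta)$-isometry, and let $Z_t\sim N(0,\Sigma_t)$. The matrix $\Sigma-I$ has zero diagonal and the vectors $Da$ are $s$-sparse. Therefore
\[
|\pto{\Sigma-I}{\nabla^2F}|=|\pto{\Sigma-I}{A}|\leq\delta\tr A\leq2\delta\pto{\Sigma_t}{A}.
\]
Since $\Sigma_t$ has unit diagonal, the second identity in \eqref{E:interp} and the first item give
\[
\EE\pto{\Sigma_t}{A(Z_t)}=\EE\,u(Z_t)^\top\omega(Z_t)\leq\EE\,h_Q(\omega(Z_t))\leq2L_\chi W.
\]
By the first identity in \eqref{E:interp}, $|\frac d{dt}\EE F(Z_t)|\leq2\delta L_\chi W$. Integrate over $[0,1]$ and let $\rho\downarrow0$.
\end{proof}

We can now prove the main result of this section, which is deterministic.

\begin{theorem}\label{Th:rip}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $n\geq1/\delta$ and $s\geq2$. Suppose that the rows of $X$ are nonzero and that the Gram matrix of the vectors $x_i/\|x_i\|_2$ is an $(s,\delta)$-isometry. Then every polyhedral loss $\phi$ has RBP at most
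\[
\Big(\eta_*+\varepsilon+\frac{\ln K(\phi)}{s}\Big)\,n.
\]
\end{theorem}
\begin{proof}
We may assume that $\varepsilon<1/2$, and we take $\delta\leq\varepsilon/3$. Write $\phi=h_P$ and $D=\Diag(\|x_i\|_2)$. Replacing $(P,X)$ by $(DP,D^{-1}X)$ changes neither $m(P,X)$ nor the number of kinks. Hence we may also assume that $\Sigma=XX^\top$ is an $(s,\delta)$-isometry.

Let $k=(\eta_*+2\varepsilon/3)n$, and suppose that the conclusion fails. Since $\varepsilon n/3\geq1$, Lemma~\ref{L:local} gives a polytope $Q\neq\{0\}$ containing the origin, with $s$-sparse edge vectors and $m(Q,X)\geq k$. Set $h=h_Q$ and $W=\EE\,h(G)>0$.

We construct random outliers that defeat $h$. Let $\xi\sim N(0,1)$, and define $\tau$ by $\PP(|\xi|>\tau)=\eta_*+\varepsilon/3$. Fix $\tau'$ with $\tau<\tau'<\sqrt{2\ln2}$, and set $\gamma=2e^{-\tau'^2/2}-1>0$. Fix an odd smooth function $\psi$ such that
\[
\psi(x)=0\ \text{ on }[0,\tau],\qquad0\leq\psi(x)\leq2x\ \text{ on }[\tau,\tau'],\qquad\psi(x)=2x\ \text{ for }x\geq\tau'.
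\]
These choices depend only on $\varepsilon$. Let $\theta$ be standard Gaussian in $\RR^p$, and set
\[
Z=X\theta\sim N(0,\Sigma),\qquad e=\psi(Z).
\]
By Lemma~\ref{L:order}, $\EE\,h(\psi(G))\geq(1+\gamma)W$ and $\EE\,h(\psi(G)-G)\leq W$. We apply Lemma~\ref{L:inv} to $\psi$ and to $x\mapsto\psi(x)-x$, and obtain
\begin{equation}\label{E:gain}
\EE\big[h(e)-h(e-X\theta)\big]\geq(\gamma-C_1\delta)\,W,
\end{equation}
where $C_1$ depends only on $\varepsilon$.

Let $B$ be the event that more than $k$ components of $Z$ exceed $\tau$ in absolute value. Outside $B$ the vector $e$ is $k$-sparse, so $h(e)\leq h(e-X\theta)$. On $B$ we use $h(e)-h(e-X\theta)\leq h(Z)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:loss}
\EE\big[h(e)-h(e-X\theta)\big]\leq\PP(B)^{1/2}\,\big(\EE\,h(Z)^2\big)^{1/2}.
\end{equation}

It remains to bound the two factors. Since $s\geq2$, we have $|\Sigma_{ij}|\leq\delta$ for $i\neq j$. The correlation of functions of $Z_i$ and $Z_j$ is at most $|\Sigma_{ij}|$ by Gebelein's inequality \cite{Gebelein}. Thus the number of $i$ with $|Z_i|>\tau$ has variance at most $(n+\delta n^2)/4\leq\delta n^2/2$. Its mean is $k-\varepsilon n/3$, so $\PP(B)\leq5\delta/\varepsilon^2$ by Chebyshev's inequality.

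Next, the function $\theta\mapsto h(X\theta)$ has the Lipschitz constant $\Lambda=\max_{u\in Q}\|X^\top u\|_2$. By the Gaussian Poincar\'e inequality, $h(Z)$ has variance at most $\Lambda^2$. Since $0\in Q$, we have $\EE\,h(Z)\geq\Lambda/\sqrt{2\pi}$. Lemma~\ref{L:SF} gives $\EE\,h(Z)\leq\sqrt{3/2}\,W$. Hence
\[
\EE\,h(Z)^2\leq(1+2\pi)\big(\EE\,h(Z)\big)^2\leq11\,W^2.
\]
Now \eqref{E:gain} and \eqref{E:loss} yield $\gamma-C_1\delta\leq\sqrt{55\delta}/\varepsilon$. This is false when $\delta$ is small enough in terms of $\varepsilon$.
\end{proof}

\begin{corollary}\label{C:gauss}
For every $\varepsilon>0$ there is $c>0$ with the following property. Let $n>p\geq2$, and let $X$ have independent $N(0,1)$ entries. With probability at least $1-2e^{-cp}$, every polyhedral loss $\phi$ whose RBP on $X$ exceeds $(\eta_*+\varepsilon)n$ satisfies
\[
K(\phi)\geq\exp\Big(\frac{c\,p}{1+\ln(n/p)}\Big).
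\]
\end{corollary}
\begin{proof}
Let $\delta<1$ be given by Theorem~\ref{Th:rip} for $\varepsilon/2$, and set $p'=p/(1+\ln(n/p))$. By \cite[Theorem~9.2]{FR} there is an absolute constant $C_0$ with the following property. If $p\geq C_0\delta^{-2}s(1+\ln(n/s))$ then, with probability at least $1-2e^{-\delta^2p/C_0}$,
\[
\big|\,p^{-1}\|X^\top a\|_2^2-\|a\|_2^2\,\big|\leq\tfrac\delta3\|a\|_2^2\quad\text{for every $s$-sparse $a$}.
\]
On this event the Gram matrix of the normalized rows is an $(s,\delta)$-isometry. There is $c_1>0$, depending only on $\delta$, such that the condition on $p$ holds for $s=\lfloor c_1p'\rfloor$. (If $s=0$, the event is certain.)

Suppose that the event occurs, and that $\phi=h_P$ has RBP larger than $(\eta_*+\varepsilon)n$ while $\ln K(\phi)<cp'$. By \eqref{E:face}, $X^\top P$ has nonempty interior in $\RR^p$. So $P$ is not a segment, $K(\phi)\geq2$, and $p'>(\ln2)/c$. If $c$ is small enough, it follows that $n\geq1/\delta$, that $s\geq\max\{2,c_1p'/2\}$, and that $(\ln K(\phi))/s\leq2c/c_1\leq\varepsilon/2$. This contradicts Theorem~\ref{Th:rip}.
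\end{proof}

\begin{remark}\label{R:transition}
Fix a small $\varepsilon>0$ and a ratio $n/p$ that is large in terms of $\varepsilon$. With probability tending to one as $p\to\infty$, a Gaussian design has the following three properties. The $\ell_1$ norm, with $n$ kinks, has RBP at least $(\eta_*-\varepsilon)n$ (Theorem~\ref{Th:DMT}). Every polyhedral loss with RBP above $(\eta_*+\varepsilon)n$ has $e^{\Omega(p)}$ kinks (Corollary~\ref{C:gauss}). Some polyhedral loss with $e^{O(p)}$ kinks has the highest possible RBP, $\lfloor(n-p)/2\rfloor$ (Theorem~\ref{Th:l1}).
\end{remark}

\section{Conclusions}\label{S:concl}
With a fixed design and outliers in the responses, a convex loss can attain the highest breakdown point allowed by regression equivariance. The usual polyhedral losses fall short of it because they have few kinks. We have determined the order of this limitation on the least favourable designs in general position. On Gaussian designs with a large fixed ratio $n/p$, we have shown that the $\ell_1$ threshold $\eta_*$ is where the necessary number of kinks changes from linear to exponential. These breakdown statements are unaffected by inf-convolution with the squared $\ell_2$ norm.

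The results have three limits. First, the losses of Section~\ref{S:upper} are too large to be practical at high breakdown, unless $p$ is small. Second, a linear program of moderate size with auxiliary variables can describe a loss with exponentially many kinks, so our lower bounds do not apply to all efficient algorithms. Third, Corollary~\ref{C:gauss} holds for every ratio $n/p$, but we have shown it to be sharp only when that ratio is large and fixed. For moderate ratios we do not know the best RBP attainable with subexponentially many kinks.

\section*{Appendix}

\begin{lemma}\label{L:subsets}
Let $d\geq1$ and $k\geq0$ be integers with $2k+d\leq n$. There are $\alpha\in\left]0,1\right]$ and a list $\mathcal J$ of $L=\lceil64n/\alpha\rceil$ subsets of $N$, each with at least $d$ elements, such that for every $M\subset N$ with $|M|=k$,
\[
\#\{J\in\mathcal J\mid J\cap M=\varnothing\}-\#\{J\in\mathcal J\mid|J\setminus M|<d\}\geq\alpha L/4.
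\]
One can take $\alpha\geq2^{-n}$. If $2k+d\leq(1-\varepsilon)n$ with $\varepsilon>0$, one can instead take $\alpha\geq\exp(-C'(\varepsilon)kd/n)$.
\end{lemma}
\begin{proof}
Let $J$ be a uniformly random subset of $N$ of size $w$, where $d\leq w\leq n-k$. Set
\[
\alpha=\PP(J\cap M=\varnothing),\qquad\beta=\PP(|J\setminus M|<d).
\]
These numbers do not depend on $M$. Suppose that $\beta\leq\alpha/4$, and let $\mathcal J$ consist of $L$ independent copies of $J$. By Chernoff's bounds, the first count in the statement is below $3\alpha L/4$ with probability at most $e^{-\alpha L/32}$. The second one exceeds $\alpha L/2$ with probability at most $e^{-\alpha L/12}$. As $2^n\cdot2e^{-2n}<1$, some list works for all $M$. It remains to choose $w$.

The choice $w=d+k$ gives $\beta=0$ and $\alpha\geq2^{-n}$.

Now let $2k+d\leq(1-\varepsilon)n$. Fix an integer $A\geq2$, depending only on $\varepsilon$, with $3A(1+2\varepsilon)^{1-A}\leq1/4$. If $n<4Ad$, we keep $w=d+k$. Then
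\[
\alpha=\binom{n-w}{k}\Big/\binom nk\geq\Big(\frac{n-d-2k}{n}\Big)^k\geq\varepsilon^k\geq\varepsilon^{4Akd/n}.
\]
If $n\geq4Ad$, we take $w=Ad\leq n/4$. Since $k\leq n/2$, and $1-x\geq e^{-2x}$ on $[0,2/3]$,
\[
\alpha\geq\Big(1-\frac{4k}{3n}\Big)^w\geq\exp(-3Akd/n).
\]
Moreover, $k/(n-k-d)\leq k/(k+\varepsilon n)\leq1/(1+2\varepsilon)$, so
\[
\frac\beta\alpha=\sum_{j<d}\binom wj\frac{\binom{k}{w-j}}{\binom{n-k-j}{w-j}}\leq\sum_{j<d}\binom wj(1+2\varepsilon)^{j-w}\leq\big(3A(1+2\varepsilon)^{1-A}\big)^d\leq\frac14.
\]
\end{proof}

\begin{lemma}\label{L:order}
Let $0<\tau'<\sqrt{2\ln2}$ and $\gamma=2e^{-\tau'^2/2}-1$. Let $\psi$ be an odd continuous function with $0\leq\psi(x)\leq2x$ for $x\geq0$ and $\psi(x)=2x$ for $x\geq\tau'$. Then, for every polytope $Q$,
\[
\EE\,h_Q(\psi(G)-G)\leq\EE\,h_Q(G)\qquad\text{and}\qquad(1+\gamma)\,\EE\,h_Q(G)\leq\EE\,h_Q(\psi(G)).
\]
\end{lemma}
\begin{proof}
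For symmetric integrable random variables $U$ and $U'$, write $U\preceq U'$ if
\[
\EE(|U|-t)_+\leq\EE(|U'|-t)_+\quad\text{for all }t\geq0.
\]
The even part of a convex function on $\RR$ is a constant plus a nonnegative mixture of the functions $(|\cdot|-t)_+$. Hence $U\preceq U'$ implies $\EE F(U)\leq\EE F(U')$ for every convex Lipschitz $F$. The components of $G$ are independent, so we can replace them one at a time. It therefore suffices to show, for $\xi\sim N(0,1)$, that
\[
\psi(\xi)-\xi\preceq\xi\qquad\text{and}\qquad(1+\gamma)\xi\preceq\psi(\xi).
\]
The first relation follows from $|\psi(x)-x|\leq|x|$.

For the second one, note that $1+\gamma\leq2$. If $t\geq2\tau'$, then $((1+\gamma)|x|-t)_+\leq(|\psi(x)|-t)_+$ for every $x$. If $0\leq t\leq2\tau'$, then
\[
\EE(|\psi(\xi)|-t)_+\geq a(t):=\EE\big[(2|\xi|-t)\,\mathbf 1_{\{|\xi|>\tau'\}}\big].
\]
The function $a$ is affine and $t\mapsto\EE((1+\gamma)|\xi|-t)_+$ is convex, so it is enough to compare them at the two endpoints. There we have
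\[
a(0)=2e^{-\tau'^2/2}\,\EE|\xi|=(1+\gamma)\,\EE|\xi|
\]
and
\[
a(2\tau')=\EE(2|\xi|-2\tau')_+\geq\EE((1+\gamma)|\xi|-2\tau')_+.
\]
\end{proof}

\end{document}
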